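# Tight Exponential Bounds for Quay Crane Scheduling with Setups in Container Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

After berths and crane numbers have been fixed, a container terminal must decide which of its $K$ quay cranes serve which vessel. Türkoğulları et al. (2016) showed that doing so at minimum setup cost is NP-complete under general costs, and solved the problem on a network that can have about $4^K$ arcs. In this work we determine its optimal running time, assuming the Strong Exponential Time Hypothesis (SETH). Suppose that at most $n$ vessels are berthed at a time and that each needs at least $g$ cranes. Let $\Phi$ be the number of ways to choose at most $n$ disjoint groups of $g$ consecutive cranes. First, we solve the problem for arbitrary costs in time $\Phi$ times a polynomial. Then, we prove under SETH that $\Phi$ cannot be replaced by $\Phi^{1-\varepsilon}$, for any fixed $g$ and any fixed bound on $n/K$, even if all setups cost the same. The optimal base of the exponential is therefore 2 in general, and the golden ratio when every vessel needs at least two cranes. For fixed $n\ge 8$, the optimal exponent of $K$ under SETH is $n$ up to an absolute additive constant.

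*Keywords:* Container terminal management; crane scheduling; dynamic programming; exact algorithms; fine-grained complexity.

---

## 1. Introduction

The time a vessel spends in a container terminal depends on three seaside decisions: where and when it berths, how many quay cranes it receives, and which cranes these are. The cranes share one rail and cannot overtake each other, so bringing a crane to one vessel may force setups at several others. Bierwirth and Meisel (2010, 2015) survey the models that combine these decisions, and Correcher et al. (2024) give a recent one with crane travel and setup times. In this work we study the third decision when the first two are given. This is the *crane scheduling subproblem* (CSSP), which the decomposition method of Türkoğulları et al. (2016) solves at every iteration.

Park and Kim (2003) assign specific cranes by a dynamic program whose states are the crane configurations of a time interval. Türkoğulları et al. (2016) recast it as a shortest path problem in which any two configurations of consecutive intervals are joined by an arc. They give an instance with at least $\binom{2K-1}{K}$ arcs for $K$ cranes, and propose a branch-and-bound algorithm as an alternative. Their main theoretical result is that CSSP is NP-complete under general costs. They also show that it is polynomially solvable for symmetric and additive costs, and conjecture that it is strongly NP-complete. Altınel et al. (2019) continue this line of work and prove NP-completeness for the minimum cost noncrossing flow problem on layered networks.

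Other hardness results concern different objectives. Zhu and Lim (2006) and Lee et al. (2008) minimize the makespan of noncrossing cranes. Dobler et al. (2025) show that it is NP-complete to minimize the number of vertical moves of ordered curves in a storyline drawing, which resembles counting setups. To the best of our knowledge, no earlier work determines how much time an exact algorithm for CSSP needs, or how this time depends on the numbers of cranes and vessels.

Our first contribution is an exact algorithm for arbitrary costs. Up to a polynomial factor, its running time is the largest possible number of *nodes* in a layer of the shortest path network, which is roughly the square root of the corresponding number of arcs. It changes one crane at a time, as in the familiar transfer-matrix technique. It keeps the intermediate states few by choosing the first crane as in the cycle lemma of Dvoretzky and Motzkin (1947).

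Our second contribution is a matching lower bound under SETH (Impagliazzo and Paturi, 2001). It holds when all setups have the same cost, which is the setting of the experiments of Türkoğulları et al. (2016), and when the waiting areas are too large to matter. We borrow the idea of encoding groups of variables by states from Lokshtanov et al. (2018), and the splitting of the variables into a fixed number of groups from Pătraşcu and Williams (2010). The new ingredient is a way to store these groups in the gaps between working cranes, with almost no waste, and to read them without disturbing them. The reduction also yields the conjectured strong NP-completeness as a by-product.

Section 2 defines the problem and states the main theorem. Section 3 presents the algorithm, and Section 4 develops the lower bounds. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. Formulation of the Problem and the Main Result

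We use the model of Türkoğulları et al. (2016), which rests on the following assumptions:

1. Arrivals and departures divide the horizon into intervals $1,\dots,L$. Each vessel occupies a fixed stretch of the berth during consecutive intervals.
2. A vessel $i$ berthed in interval $l$ must be served by exactly $g_{il}\ge1$ cranes, which we call its *demand*.
3. The $n_l$ vessels of interval $l$ leave $n_l+1$ waiting areas for idle cranes. The capacity of an area is its number of free berth sections. The vessels and the areas are the *positions* of the interval, and they are ordered along the berth.
4. A *configuration* of an interval is a nondecreasing map from the cranes $1,\dots,K$ to its positions that meets the demands and respects the capacities.
5. All cranes are idle before and after the horizon. We model this by intervals $0$ and $L+1$, each with a single waiting area of capacity $K$.
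6. A crane that is at position $u$ in interval $l$ and at position $v$ in interval $l+1$ incurs a given cost $c_l(u,v)\ge0$.

A *schedule* is a sequence of configurations $X_0,\dots,X_{L+1}$, and its cost is

$$\theta=\sum_{l=0}^{L}\sum_{k=1}^{K}c_l\big(X_l(k),X_{l+1}(k)\big). \tag{1}$$

**CSSP Instance:** The data above and an integer $C$.

**Question:** Does some schedule have $\theta\le C$?

We say that the costs are *fixed charges* $(\alpha,\beta,\gamma)$ if a crane pays $\alpha$ when it goes from idle to a vessel, $\beta$ when it goes from a vessel to idle, $\gamma$ when it goes directly to another vessel, and nothing otherwise. Equal setup costs correspond to $\alpha=\beta=\gamma=1$.

Let $n$ be an upper bound on all $n_l$, and let $g\ge1$ be a lower bound on all demands. The number of ways to choose at most $n$ disjoint sets of $g$ consecutive cranes is

$$\Phi(K,n,g)=\sum_{0\le j\le \min(n,\,K/g)}\binom{K-(g-1)j}{j}. \tag{2}$$

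SETH states that for every $\delta>0$ there is a $w$ such that satisfiability of formulas with $\nu$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 1.**

*(i) For arbitrary costs and capacities, an optimal schedule can be found with $L\,K^{O(1)}\,\Phi(K,n,g)$ operations. The constant in the exponent is absolute.*

*Now assume SETH. Fix $g\ge1$, $\varepsilon\in(0,1)$ and integer charges with $0<\gamma<\alpha+\beta$, for example equal setup costs. The following hold even if every waiting area has capacity at least $K$ and no demand changes over time.*

*(ii) For every fixed $\rho\in(0,1]$, no algorithm decides CSSP in time $\Phi(K,\lfloor\rho K\rfloor,g)^{1-\varepsilon}(KL)^{O(1)}$ on the instances with $n\le\rho K$ and all demands between $g$ and $4g-2$.*

*(iii) For all fixed integers $n\ge8$ and $d\ge1$, no algorithm decides CSSP in time $O(L^{d}K^{\,n-6-d-\varepsilon})$ on the instances with at most $n$ vessels per interval and all demands at least $g$.*

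Let $\lambda_g>1$ be the root of $\lambda^g=\lambda^{g-1}+1$. The numbers $\tau_K=\Phi(K,K,g)$ satisfy $\tau_K=1$ for $0\le K<g$ and $\tau_K=\tau_{K-1}+\tau_{K-g}$ otherwise. Induction gives $\lambda_g^{K-g+1}\le\tau_K\le\lambda_g^K$. Also, $\Phi(K,n,g)\le (K+1)^n$. Table 1 lists the resulting bounds, where $H$ is the binary entropy function. Its second row is relevant in practice, since every vessel in the real data used by Türkoğulları et al. (2016) needs at least two cranes.

Table 1: Consequences of Theorem 1. Polynomial factors are omitted in the first four rows.

| Instances | Worst-case arcs per layer in the shortest path network | New algorithm | Impossible under SETH |
|---|---|---|---|
| All | $4^K$ | $2^K$ | $(2-\varepsilon)^K$ |
| Demands at least 2 | $(2.618\ldots)^K$ | $(1.618\ldots)^K$ | $(1.618\ldots-\varepsilon)^K$ |
| Demands at least $g$ | $\lambda_g^{2K}$ | $\lambda_g^K$ | $(\lambda_g-\varepsilon)^K$ |
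| $n\le\rho K$, with $\rho\le 1/2$ | $2^{2H(\rho)K}$ | $2^{H(\rho)K}$ | $2^{(H(\rho)-\varepsilon)K}$ |
| Fixed $n\ge8$ | $\Theta(K^{2n})$ | $LK^{n+O(1)}$ | $O(LK^{n-7-\varepsilon})$ |

The same reduction has two consequences that do not depend on SETH.

**Corollary 1.** *For fixed integer charges with $0<\gamma<\alpha+\beta$, CSSP is strongly NP-complete, even if all demands are 1 or 2 and all capacities are at least $K$. For these charges it is also W[2]-hard with parameter $n$, even if all numbers are written in unary.*

## 3. Exact Solution Algorithm

Let $f_l(X)$ be the least cost of a partial schedule that ends with configuration $X$ in interval $l$. Then

$$f_{l+1}(Y)=\min_X\Big\{f_l(X)+\sum_{k=1}^K c_l\big(X(k),Y(k)\big)\Big\}. \tag{3}$$

The shortest path formulation evaluates (3) for every pair $(X,Y)$. We instead turn $X$ into $Y$ one crane at a time and merge identical intermediate states.

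Number the vessels of interval $l$ as $1,\dots,n_l$ along the berth, and its waiting areas as $0,\dots,n_l$. A crane has the *label* $(i,0)$ if it is idle in area $i$, and the label $(i,r)$ if it is the $r$-th crane of vessel $i$. A label of the form $(i,1)$ is a *leader*. We identify a configuration with its vector of labels, and apply $c_l$ to labels through their positions. In a configuration, the labels of consecutive cranes obey two rules:

- The label $(i,r)$ with $1\le r<g_{il}$ is followed by $(i,r+1)$.
- The labels $(i,g_{il})$ and $(i,0)$ are followed by $(i,0)$ or $(i+1,1)$.

If the cranes were always relabeled from left to right, an intermediate vector could contain all leaders of $Y$ and all leaders of $X$. There would then be about $K^{2n}$ such vectors for fixed $n$. Algorithm 1 avoids this by relabeling in cyclic order, trying every starting point, and discarding each vector with more than $n$ leaders. A missing table entry has value $\infty$.

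---

**Algorithm 1**

```
Give the only configuration of interval 0 the value 0 in f_0
for l = 0, ..., L do
    f_{l+1} ← empty table
    for a = 0, ..., K do
        T ← f_l
        for k = a+1, ..., K, 1, ..., a do
            T' ← empty table
            for each vector Z in T and each label y of interval l+1 do
                if k = 1, or k = a+1, or y may follow Z(k−1) then
                    Z' ← Z with its k-th label replaced by y
                    if Z' has at most n leaders then
                        T'(Z') ← min{ T'(Z'), T(Z) + c_l(Z(k), y) }
            T ← T'
        for each Z in T that is a configuration of interval l+1 do
            f_{l+1}(Z) ← min{ f_{l+1}(Z), T(Z) }
return the value of the only configuration of interval L+1
```

---

The next proposition is part (i) of Theorem 1.

**Proposition 1.** *Algorithm 1 computes the minimum of (1) with $L\,K^{O(1)}\,\Phi(K,n,g)$ operations. An optimal schedule can be recovered within the same bound.*

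*Proof.* See the Appendix. □

## 4. The Running Time Is Optimal under SETH

Throughout this section, $g\ge1$ and the charges $0<\gamma<\alpha+\beta$ are fixed. Each vessel $i$ has a demand $g_i$ that does not change over time.

### 4.1. Perfect Schedules

Let $U_l$ be the set of busy cranes in interval $l$. Its size $G_l$ does not depend on the schedule. We call a schedule *perfect* if

- (P1) every vessel keeps the same cranes throughout its stay, and
- (P2) for every $l$, one of $U_{l-1}$ and $U_l$ contains the other.

Define

$$\theta_0=\gamma\sum_i g_i+(\alpha+\beta-\gamma)\sum_{l=1}^{L}\max(0,\,G_l-G_{l-1}). \tag{4}$$

For equal costs this is the lower bound (29) of Türkoğulları et al. (2016), apart from the release of the cranes at the end of the horizon.

**Proposition 2.** *Every schedule costs at least $\theta_0$, and equality holds if and only if the schedule is perfect.*

*Proof.* See the Appendix. □

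### 4.2. Berth Plans Can Execute Programs

A *block* is a set of consecutive cranes. A *program* is a fixed sequence of the instructions in Table 2. It acts on a list of disjoint blocks, which is ordered along the berth and is initially empty. Instructions refer to blocks by their places in the list.

Table 2: The instructions and the events that implement them

| Instruction | Effect on the list | Events in the berth plan |
|---|---|---|
| Insert | Add a block of a prescribed size, at least $g$, at a prescribed place in the list. Any free cranes at that place may be used. | A vessel arrives. |
| Delete | Remove a prescribed block. | A vessel departs. |
| Join | Fail unless two prescribed neighboring blocks have no crane between them. | Two vessels are replaced by one with the sum of their demands. It is then replaced by two new vessels with the original demands. |
| Pick | Replace prescribed consecutive blocks by any block of size $g$ contained in their union. | The vessels are replaced by one with demand $g$. |

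Insert and Pick involve choices, but the sequence of block sizes does not depend on them. A program *can be completed* if some choices carry out all of its instructions.

**Proposition 3.** *Given $K$ and a program with $P$ instructions, one can construct in polynomial time a berth plan with at most $2P$ intervals that has a perfect schedule if and only if the program can be completed. All its waiting areas have capacity at least $K$. Each demand is the size of a block or the sum of two such sizes, and $n$ is at most the largest length of the list.*

*Proof.* See the Appendix. □

### 4.3. Moving and Testing Idle Cranes

Our programs maintain blocks $B_0,\dots,B_{m+1}$ of size $g$, called *posts*. Let $u_j$ be the number of cranes between $B_j$ and $B_{j+1}$, for $j=0,\dots,m$. We refer to this stretch as gap $j$.

A nonempty finite set of integers is *spread* if any two successive elements differ either by 1 or by at least $2g$. A difference of the second kind is a *hole*. Fix an integer $D\ge2g$. We use three routines.

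**Copy$(A)$.** Here $A\subseteq[2g,2D]$ is a spread set with at most one hole, so that $A=[a_1,a_2]$ or $A=[a_1,a_2]\cup[a_3,a_4]$. To the left of a given post, insert blocks whose sizes, from right to left, are

$$a_1-g,\qquad a_2-a_1+g,\qquad a_3-a_2-g,\qquad a_4-a_3+g. \tag{5}$$

Omit the last two if $A$ has no hole. All these sizes are at least $g$. Apply Join to every neighboring pair among the new blocks and the post. Delete the first and third blocks of (5), and apply Pick to the remaining new blocks. The resulting block is the *copy*. Copying to the right is symmetric.

**Pass$(j,j',A)$, with $j'=j\pm1$.** Take the post that separates gaps $j$ and $j'$, and apply Copy$(A)$ to it on the side of gap $j$. Delete the post, and let the copy take over its name.

**Test$(j,\Sigma)$, with $\Sigma\subseteq[2D,3D]$ spread.** Suppose first that $\Sigma$ has at most one hole. Apply Copy$(\Sigma-D)$ to the left of $B_{j+1}$. Insert a block of size $D$ between $B_j$ and the copy, and apply Join on both of its sides. Then delete this block and the copy. If $\Sigma$ has several holes, run this procedure once for each hole, on the set $[\min\Sigma,\max\Sigma]$ with only that hole removed.

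**Proposition 4.**

*(a) Pass$(j,j',A)$ can be completed if and only if $u_j\ge\max A$. In that case it subtracts some $a\in A$ from $u_j$ and adds it to $u_{j'}$, and every $a\in A$ is possible.*

*(b) Test$(j,\Sigma)$ can be completed if and only if $u_j\in\Sigma$. It does not move any post.*

*(c) Pass has $O(1)$ instructions and Test has $O(D)$. At any moment they use at most four blocks besides the posts, of total size at most $2D$.*

*Proof.* See the Appendix. □

### 4.4. Reading the Gaps

A *menu system* with parameters $m,h,R$ has an unknown vector $v\in\{0,\dots,h\}^m$. A *box* is a product $Q_1\times\dots\times Q_m$ of spread subsets of $\{0,\dots,h\}$. A *menu* is a nonempty list of at most $R$ boxes, and $v$ *satisfies* the menu if it lies in one of them. The system is a list of menus, and a *solution* satisfies all of them. Put

$$M=h+2g,\qquad D=2RM. \tag{6}$$

We store $v_j$ as the size of gap $j$. To check a menu, a packet of idle cranes travels through all gaps and back. The packet provides the room that the routines need, and its size records which box has been chosen. The same packet serves every gap, so the overhead in cranes is additive. This is what makes the lower bound tight.

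Consider a menu with $r$ boxes, and index them as $Q^s$ for $s=r-1,\dots,2r-2$. Let

$$\Sigma_j=\{\,2D+sM+x:\ r-1\le s\le 2r-2,\ x\in Q^s_j\,\}. \tag{7}$$

This set lies in $[2D,3D]$, and it is spread because $M-h=2g$. For $j'=j\pm1$, the routine **Carry$(j,j')$** has three steps:

1. Execute Pass$(j,j',\{M,2M\})$ exactly $r-1$ times.
2. If $j\ge1$, execute Test$(j,[2D,2D+h])$.
3. Execute Pass$(j,j',\{2D\})$.

The *sweep* of the menu executes Carry$(j-1,j)$ followed by Test$(j,\Sigma_j)$ for $j=1,\dots,m$. It then executes Carry$(j,j-1)$ for $j=m,\dots,1$.

The complete program inserts the $m+2$ posts and executes Test$(0,\{3D\})$. It next executes the sweep of the *trivial menu*, whose only box is $\{0,\dots,h\}^m$. Finally, it executes the sweeps of the given menus.

**Proposition 5.** *Given a system with $\mu$ menus and an integer $K\ge(m+2)g+3D$, one can construct a berth plan with all capacities at least $K$ that has a perfect schedule if and only if the system has a solution $v$ with*

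$$\sum_{j=1}^m v_j\le K-(m+2)g-3D. \tag{8}$$

*The plan can be chosen to have either one of the following properties:*

*(a) all demands are at least $g$, $n\le m+6$, and $L=O((\mu+1)mD)$;*

*(b) all demands are between $g$ and $4g-2$, $n\le m+2+2D$, and $L=O((\mu+1)mD^2)$.*

*The construction time is polynomial in $\mu$, $m$ and $K$.*

*Proof.* See the Appendix. □

Parts (ii) and (iii) of Theorem 1 follow by writing a formula as a menu system in two ways. For (ii), a group of variables is stored in many short gaps. For (iii), it is stored in one long gap. The details, and the proof of Corollary 1, are in the Appendix.

## 5. Conclusions

In this paper we replace the NP-completeness of the crane scheduling subproblem by matching upper and lower bounds on its running time. The problem can be solved for arbitrary costs in time $\Phi(K,n,g)$ times a polynomial. Under SETH, the exponent of $\Phi$ is optimal for every fixed minimum demand and every fixed bound on $n/K$, already when all setups cost the same. For fixed $n\ge8$, the exponent of $K$ is optimal up to an additive constant.

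These are worst-case results. We have not optimized the polynomial factor or compared Algorithm 1 with branch-and-bound experimentally. Our lower bounds also require that a direct transfer have a positive cost smaller than that of a stop followed by a start. Whether they extend to $\gamma\ge\alpha+\beta$ is a natural next question. Another is the exact additive constant in the exponent for fixed $n$.

## APPENDIX: Proofs

### Proof of Proposition 1

We may assume that the total demand in each interval is at most $K$, since otherwise there is no schedule. Each interval then has at most $2K+1$ labels.

*i. Correctness.* We show that the algorithm evaluates (3). For each $a$, every crane is relabeled exactly once. Hence any value entered into $f_{l+1}(Y)$ equals $f_l(X)+\sum_k c_l(X(k),Y(k))$ for some configuration $X$.

Conversely, fix configurations $X$ and $Y$ of intervals $l$ and $l+1$, with $f_l(X)<\infty$. For $0\le k\le K$, let $\varphi(k)$ be the number of leaders of $Y$ among cranes $1,\dots,k$, minus the corresponding number for $X$. Thus $\varphi(K)=n_{l+1}-n_l$.

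Choose $a$ to maximize $\varphi$, and replace the labels of $X$ by those of $Y$ in the order $a+1,\dots,K,1,\dots,a$. Since $Y$ is a configuration, each replacement passes the test on consecutive labels. After crane $k>a$ has been relabeled, the number of leaders is

$$n_l+\varphi(k)-\varphi(a)\le n_l\le n.$$

After crane $k\le a$ has been relabeled, it is

$$n_l+\varphi(K)-\varphi(a)+\varphi(k)\le n_l+\varphi(K)=n_{l+1}\le n.$$

So none of these vectors is discarded, and the computed value of $f_{l+1}(Y)$ is at most $f_l(X)+\sum_k c_l(X(k),Y(k))$.

*ii. Running time.* Fix $l$, $a$ and $k$. The cuts after cranes $a$ and $k$ divide the cranes into at most three stretches. In every stored vector, the labels within one stretch belong to the same interval and obey the two rules of Section 3. By these rules, a label is determined by its predecessor and by whether it is a leader. A vector is therefore determined by the first label of each stretch and by the set of cranes that carry leaders.

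Within a stretch, two leaders are at least $g$ cranes apart. Set aside the last leader of each stretch, if there is one. The remaining leaders are the first cranes of at most $n$ disjoint sets of $g$ consecutive cranes. Hence a table has at most

$$(2K+1)^3(K+1)^3\,\Phi(K,n,g)$$

entries. The algorithm builds $O(K^2)$ tables for each $l$. When the tables are stored as tries, each entry is processed with $K^{O(1)}$ operations. Storing a predecessor with each entry yields an optimal schedule. □

### Proof of Proposition 2

Let $N$ count the pairs $(k,l)$ such that crane $k$ serves a vessel in interval $l$ that it did not serve in interval $l-1$. Let $S=\sum_{l=1}^L|U_l\setminus U_{l-1}|$. The schedule has $S$ starts from idle and $N-S$ direct transfers. It also has $S$ stops, because every crane begins and ends idle. Therefore

$$\theta=(\alpha+\beta)S+\gamma(N-S)=\gamma N+(\alpha+\beta-\gamma)S.$$

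Vessel $i$ contributes $g_i$ to $N$ on arrival. It contributes more if and only if its set of cranes changes later. Thus $N\ge\sum_i g_i$, with equality exactly when (P1) holds.

Moreover, $|U_l\setminus U_{l-1}|\ge\max(0,G_l-G_{l-1})$, with equality exactly when one of the two sets contains the other. This containment is automatic for $l=L+1$. Since $\gamma$ and $\alpha+\beta-\gamma$ are positive, the claim follows. □

### Proof of Proposition 3

Represent each block by a vessel whose demand and length equal the size of the block. Each instruction creates one new interval through the events in Table 2, except for Join, which creates two. In a replacement, the departures and arrivals are simultaneous.

To place the vessels, maintain a linear order of all vessels created so far. Put arriving vessels, in their required order, immediately after the staying vessel that should precede them, or at the front if there is none. This order agrees with the required order in every interval. Give each vessel its own stretch of the berth according to the final order. Leave $K$ free sections between successive stretches and at both ends. All capacities are then at least $K$.

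Consider a perfect schedule. Since a configuration is nondecreasing, the cranes of each vessel form a block, and the blocks appear in the order of the vessels. By (P1), the blocks of staying vessels do not change. This gives the required behavior of Insert and Delete.

In a Pick, the total demand does not increase, so (P2) gives $U_l\subseteq U_{l-1}$. The arriving vessel thus uses only cranes released by the departing vessels.

In both steps of a Join, the total demand is unchanged, so (P2) gives $U_l=U_{l-1}$. The combined vessel receives exactly the cranes of the two old vessels, and these cranes must be consecutive. The two new vessels then receive the same two blocks as the old ones. Hence the schedule describes a completed run of the program.

Conversely, take a completed run. Assign each block to its vessel, and assign the union of the two blocks to the combined vessel of each Join. Send all other cranes to the waiting areas determined by the order. No capacity is exceeded. Property (P1) holds by construction, and Table 2 shows that (P2) holds at every step. □

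### Proof of Proposition 4

Consider Copy$(A)$ to the left of a post whose first crane is $x$. The sizes in (5) sum to $\max A$. The insertions and joins can therefore be completed if and only if at least $\max A$ free cranes lie immediately to the left of the post. In that case the second and fourth blocks of (5) are

$$[x-a_2,\ x-a_1+g-1]\qquad\text{and}\qquad[x-a_4,\ x-a_3+g-1].$$

If both exist, they are separated by the nonempty third block. So a block of size $g$ lies in their union if and only if its first crane is $x-a$ for some $a\in A$. The copy is thus the post translated by an arbitrary $a\in A$. This and its mirror image prove (a).

For (b), suppose that $\Sigma$ has at most one hole. The set $A=\Sigma-D$ is contained in $[D,2D]\subseteq[2g,2D]$. After Copy$(A)$, exactly $u_j-a$ cranes lie between $B_j$ and the copy. The next insertion and the two joins can be completed if and only if $u_j-a=D$. So completion implies $u_j\in\Sigma$.

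Conversely, if $u_j\in\Sigma$, then $u_j\ge2D\ge\max A$. Hence Copy$(A)$ can be completed with $a=u_j-D$, and so can the rest of the procedure. A set with several holes is the intersection of the sets tested for it, which proves (b) in general.

For (c), a set in $[2D,3D]$ has at most $D$ holes. Copy uses at most four blocks, of total size $\max A\le2D$. The rest of Test uses two blocks, of total size $D+g\le 2D$. □

### Proof of Proposition 5

After the posts have been inserted, let $v_j$ denote the size of gap $j$ for $1\le j\le m$. The first test forces $u_0=3D$. The posts can be placed in this way if and only if (8) holds.

The trivial menu has $r=1$, so its sweep makes no choice of amounts. It passes $2D$ cranes from gap $0$ to gap $m$ and back. By Proposition 4, it can be completed if and only if $v_j\le h$ for all $j$, and it restores all gaps.

Now consider the sweep of a menu with $r$ boxes, starting from $u_0=3D$ and $u_j=v_j\in\{0,\dots,h\}$. Step 1 of a Carry moves $sM$ cranes for some $s\in\{r-1,\dots,2r-2\}$. Let $s$ be the value chosen in Carry$(0,1)$. After this Carry, $u_1=2D+sM+v_1$.

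Suppose that the packet is in gap $j\ge1$, meaning that $u_j=2D+sM+v_j$. Since $v_j$ and all elements of the sets $Q_j^{s'}$ lie in $[0,M)$, equation (7) shows that $u_j\in\Sigma_j$ if and only if $v_j\in Q^s_j$.

If Step 1 of the next Carry moves $s'M$ cranes, then Step 2 requires

$$0\le v_j+(s-s')M\le h.$$

Because $0\le v_j\le h<M$, this holds if and only if $s'=s$. Step 3 then returns gap $j$ to size $v_j$, and the next gap has gained $2D+sM$ cranes. By induction, a completed sweep uses one value $s$ throughout, verifies that $v\in Q^s$, and restores every gap.

Conversely, suppose that $v\in Q^s$, and choose this $s$ in every Carry. All tests succeed. Every Pass starts with at least $2D$ cranes in the gap that gives them up. For gap $0$, this follows from $sM\le D$. Since $2D\ge 2M$, every Pass can be completed by Proposition 4(a).

The program can therefore be completed if and only if the system has a solution satisfying (8). Each sweep has $O(mD)$ instructions, and the list never has more than $m+6$ blocks. Proposition 3 gives version (a).

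For version (b), write the size of each inserted block as a sum of integers in $[g,2g-1]$, which is possible for every size at least $g$. Insert pieces of these sizes in place of the block, and apply Join to all neighboring pieces. The pieces then form an arbitrary block of the original size. A later Delete or Pick acts on all the pieces, and a later Join acts on the two pieces that face each other.

This does not affect whether the program can be completed, and it multiplies the length of the program by $O(D)$. By Proposition 4(c), at most $2D$ pieces are present besides the posts. Proposition 3 now gives demands of at most $2(2g-1)$ and $n\le m+2+2D$. □

### Proof of Theorem 1(ii)

*i. Choice of a code.* Put $\psi(K)=\Phi(K,\lfloor\rho K\rfloor,g)$. Concatenating two selections gives $\psi(K_1+K_2)\ge\psi(K_1)\psi(K_2)$, and clearly $\psi(K)\le2^K$. By Fekete's lemma, the limit

$$E=\lim_{K\to\infty}\frac{\log_2\psi(K)}{K}$$

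exists and equals the supremum of the same ratios. Hence $\psi(K)\le2^{EK}$ for all $K$. Also $E>0$, since $\psi(K)\ge2$ for large $K$.

For any $h$, there is a $t\le\rho h$ such that at least $\psi(h)/(h+1)$ of the selections counted by $\psi(h)$ consist of exactly $t$ sets. Such a selection is determined by the numbers of unselected cranes before, between and after its sets. These numbers form a vector in $\{0,\dots,h\}^{t+1}$ with sum $h-tg$. Let

$$q=\Big\lfloor\log_2\frac{\psi(h)}{h+1}\Big\rfloor,\qquad h'=h+g+\lceil1/\rho\rceil .$$

Then $q/h'\to E$ as $h\to\infty$. Fix $h$ so large that $q\ge1$ and

$$(1-\varepsilon)\,E\,h'/q\le1-\varepsilon/2. \tag{9}$$

This choice depends only on $g$, $\rho$ and $\varepsilon$. Assign distinct vectors of the above kind, called *codewords*, to the $2^q$ truth assignments of $q$ variables.

*ii. The menu system.* Take a formula with $\nu$ variables and at most $w$ literals per clause, where $w$ is fixed. We may assume that no clause is empty. Divide the variables into $p=\lceil\nu/q\rceil$ groups of size $q$, adding unused variables if needed. Give each group $t+1$ coordinates of $v$, so that $m=p(t+1)$.

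For a group and an assignment to it, consider the box that fixes the coordinates of the group to the corresponding codeword and leaves all other coordinates free in $\{0,\dots,h\}$. Its factors are singletons and intervals, so they are spread. We form two kinds of menus from these boxes:

- For each group, one menu lists its $2^q$ boxes.
- For each clause, one menu lists the boxes whose assignments make some literal of the clause true.

We may take $R=w2^q$. The menus of the first kind force $v$ to encode a truth assignment. Those of the second kind hold exactly when this assignment satisfies the formula. Every solution has coordinate sum $p(h-tg)$.

*iii. The CSSP instance.* The number $D$ in (6) does not depend on $\nu$. Set

$$K=ph'+2g+3D+\lceil(2+2D)/\rho\rceil .$$

Since $p(h-tg)+(m+2)g=p(h+g)+2g$, every solution satisfies (8). Apply Proposition 5(b), and let $C=\theta_0$. By Proposition 2, the answer is yes if and only if the formula is satisfiable.

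The demands lie between $g$ and $4g-2$. Because $t+1\le\rho h'$, we also have

$$n\le p(t+1)+2+2D\le\rho K.$$

Finally, $K=(h'/q)\nu+O(1)$, and both $L$ and the construction time are polynomial in $\nu$. By (9), an algorithm as in (ii) would decide the formula in time

$$2^{(1-\varepsilon)EK}\,\nu^{O(1)}\le2^{(1-\varepsilon/2)\nu}\,\nu^{O(1)}.$$

This holds for every fixed $w$, which contradicts SETH. □

### Proof of Theorem 1(iii)

Let $m=n-6\ge2$, and take a formula as in the previous proof. Divide its variables into $m$ groups of size $q=\lceil\nu/m\rceil$, again adding unused variables if needed. Put $h=2g\cdot2^q$, and encode the assignments of a group by distinct multiples of $2g$ in $\{0,\dots,h\}$. Every nonempty set of such codes is spread.

One menu, with a single box, requires every coordinate to be a code. Each clause has a menu with one box for every group $j$ that contains a variable of the clause. This box requires $v_j$ to encode an assignment that makes a literal of the clause true, and it leaves the other coordinates free. Thus $R=m$ suffices, and the system has a solution if and only if the formula is satisfiable.

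Set $K=mh+(m+2)g+3D$, so that (8) holds for every $v$. Since $m$ and $g$ are fixed, $K=\Theta(2^{\nu/m})$. Proposition 5(a), with $C=\theta_0$, gives an equivalent CSSP instance with at most $m+6=n$ vessels per interval and $L\le K\nu^{O(1)}$. The instance can be written down in time $K\nu^{O(1)}$, one interval at a time, if the order of the vessels is kept in a linked list.

An algorithm as in (iii) would therefore decide the formula in time

$$\big(K+K^{m-\varepsilon}\big)\,\nu^{O(1)}=2^{(1-\varepsilon/m)\nu}\,\nu^{O(1)}.$$

The saving $\varepsilon/m$ does not depend on $w$, which contradicts SETH. □

### Proof of Corollary 1

The numbers of idle cranes in all waiting areas determine a schedule. Its cost can be computed from the overlaps of the ranges of cranes at the positions of consecutive intervals. Hence CSSP is in NP.

Apply the construction in the proof of Theorem 1(ii) with $g=1$, $\rho=1$, $w=3$ and $h=3$, which gives $q=1$. Inequality (9) is needed only for the running time estimate, so it can be ignored here. The result is a polynomial reduction from 3-SAT in which all numbers are polynomially bounded, all demands are 1 or 2, and all capacities are at least $K$. This proves strong NP-completeness.

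For the second claim we reduce from the problem of deciding whether a graph has a dominating set of size at most $m$. This problem is W[2]-complete with parameter $m$ (Downey and Fellows, 1995). Take $g=1$, so that every nonempty finite set is spread, and number the vertices $0,\dots,h$.

For each vertex $z$, create a menu with $m$ boxes. The $j$-th box requires $v_j$ to be $z$ or a neighbor of $z$, and leaves the other coordinates free. A vector $v$ is a solution exactly when its entries form a dominating set. With $R=m$, $K=mh+m+2+3D$ and $C=\theta_0$, Propositions 2 and 5(a) give an equivalent CSSP instance with $n\le m+6$. All its numbers are polynomially bounded. □
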